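\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SMI}{\mathrm{SMI}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\theta_{\mathrm P}}

\title{Squared-Loss Mutual Information Is the Exchange Rate
between Representations for Class-Prior Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A representation can be learned from \emph{positive and unlabeled} (PU) data
by maximizing \emph{squared-loss mutual information} (SMI),
and then used for class-prior estimation.
We determine what SMI guarantees when the class-conditional distributions
are known and the class-prior $\theta$ of an unlabeled sample is not.
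We construct a converter that, without knowing $\theta$,
turns $n$ samples of one representation $v$ into $m$ samples of another representation $v'$.
If $m\,\SMI_\theta(v')\le(1-\varepsilon)n\,\SMI_\theta(v)$ and
$n_*=n\theta(1-\theta)\SMI_\theta(v)$ exceeds a constant times $\varepsilon^{-7}$,
its output is within total variation $\exp(-c\varepsilon^6n_*)$ of a genuine i.i.d.\ sample.
The constants are universal, and no regularity of the representations is needed.
On an interval of priors, no larger asymptotic rate is possible,
and in general the error cannot decay faster than exponentially.
Thus, near the training prior, an SMI maximizer can simulate every competing
representation at nearly the same sample size.
The theorem extends to any finite number of classes.
It shows that a finite channel is \emph{less noisy} than another exactly when
its samples can be converted one-for-one into samples of the other,
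with error vanishing uniformly on compact sets of strictly positive priors.
\end{abstract}

\section{Introduction}

Class-prior estimation is a basic step in learning from
\emph{positive and unlabeled} (PU) data \citep{BLS10,RST16}
and in adapting a classifier to a new population \citep{SLD02}.
High-dimensional inputs are usually mapped to a low-dimensional representation first.
\citet{SNS21} proposed to choose this map by maximizing
\emph{squared-loss mutual information} (SMI) \citep{SSKS09}.
They showed that PU data determine SMI up to a factor common to all maps,
and observed experimentally that the learned map helps class-prior estimation.

However, this leaves open whether SMI is the right quantity to maximize.
Shannon information and classification accuracy rank representations differently,
and a map that suits one downstream method might be poor for another.
The strongest justification would be a simulation theorem.
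If samples of the selected map can be turned into samples of any competitor
without knowing the prior, then every estimator, test, and confidence interval
available with the competitor remains available.

The goal of this paper is to prove such a theorem.
We work in the class-prior change model:
the class-conditional distributions are fixed and known,
and the prior of the sample at hand is unknown.
With two classes, it is enough to know the positive and unlabeled training distributions.
We do not address the estimation of these distributions,
or the separate question of whether they identify the training prior.

Several lines of work are related.
The full density ratio preserves the class-prior \citep{JWR16},
but this does not compare maps that lose information.
The Fisher information of a mixing proportion is classical \citep{Hil63},
and \citet{Tas21} related it to the Brier score.
Local asymptotic normality then predicts the threshold in our theorem,
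and is the standard route to vanishing simulation error for a fixed regular model
\citep{LeC86,Tor91}.
Its quantitative forms \citep{Mam86,Car02} and results on sample amplification
\citep{AGSV20} give polynomially small errors.
Exact simulation in large samples is governed by R\'enyi-type divergences when
there are finitely many hypotheses \citep{MPST21,FFHT24},
whereas a class-prior ranges over a continuum.
To our knowledge, no earlier method attains the optimal rate for arbitrary
representations with exponentially small error and distribution-free constants.

Our contributions are as follows:
\begin{itemize}
\item We give an explicit converter that attains every rate below the ratio of the two SMIs,
with a finite-sample exponential error bound.
We show that the rate is optimal and that exponential decay is in general the best possible.
The multi-class version gives an operational meaning to the less noisy order of \citet{KM77}
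(Section~\ref{sec:conv}).
\item We deduce that, near a given prior, $n$ unlabeled samples are worth
$2\,\SMI\cdot n$ true labels, with conversions in both directions.
Near the training prior, a maximizer of PU-SMI can simulate all its competitors
(Section~\ref{sec:purl}).
\end{itemize}

\section{SMI and the Class-Prior}

In this section, we fix notation and relate SMI to the class-prior.

Let $x$ be an input and $y\in\{1,\dots,K\}$ its label.
A \emph{representation} $v$ is any measurable, possibly randomized,
map of $x$ into a standard Borel space.
Let $p_1,\dots,p_K$ be the class-conditional densities of $v(x)$
with respect to the sum of the $K$ class-conditional laws.
Let $q_1,\dots,q_K$ be those of a second representation $v'$.
For $h\in\R^K$, write $p_h:=\sum_kh_kp_k$ and $q_h:=\sum_kh_kq_k$.
Let $\mathcal S$ be the set of priors with strictly positive entries.
Under $\theta\in\mathcal S$, an unlabeled sample of $v$ has density $p_\theta$.

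On $H:=\{h:\sum_kh_k=0\}$, define the quadratic form
\[
J^v_\theta(h):=\int\frac{p_h^2}{p_\theta},
\]
which is the Fisher information about the prior.
Its kernel $H_0:=\{h\in H:p_h=0\}$ does not depend on $\theta$.
We call $v$ \emph{informative} if $H_0\ne H$, that is, if $v(x)$ is not independent of $y$.

For $K=2$, we identify the prior with the probability $\theta$ of the positive class
and write $p_+,p_-$ for the two densities.
The identity of \citet[Theorem~1]{SNS21} and the relation $p_+-p_\theta=(1-\theta)(p_+-p_-)$ give
\begin{align}
\SMI_\theta(v)=\frac{\theta}{2(1-\theta)}\int\frac{(p_+-p_\theta)^2}{p_\theta}
=\frac{\theta(1-\theta)}2\,J^v_\theta\big((1,-1)\big).
\label{eq:smi}
\end{align}
Hence, with two classes, comparing the forms $J_\theta$ is the same as comparing SMI.

For informative $v$, let $s_\theta(v)\in(0,1]$ be the smallest positive eigenvalue of $J^v_\theta$
relative to the form $\sum_kh_k^2/\theta_k$ on $H$, and put
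\[
\sigma_\theta(v):=s_\theta(v)\min_k\theta_k .
\]
For $K=2$, we have $\sigma_\theta(v)=2\,\SMI_\theta(v)\min\{\theta,1-\theta\}$.
The quantity $n\sigma_\theta(v)$ will serve as the effective sample size.

\section{Sample Conversion without the Class-Prior}
\label{sec:conv}

In this section, we construct the converter and analyze its error.

\subsection{Problem Setting}

A \emph{converter} is a Markov kernel $T$ from $n$ values of $v$ to $m$ values of $v'$.
It may depend on the class-conditional densities, but not on $\theta$.
Its error at $\theta$ is the total variation distance
$\TV(Tp_\theta^{\otimes n},q_\theta^{\otimes m})$.
If this error is at most $e$, every procedure with loss in $[0,1]$
has risk on the converted sample within $e$ of its risk on genuine data.
For $\Theta\subset\mathcal S$, the best uniform error is Le Cam's deficiency
\[
\Delta_{n,m}(\Theta):=\inf_T\sup_{\theta\in\Theta}\TV(Tp_\theta^{\otimes n},q_\theta^{\otimes m}).
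\]

Two simple approaches fall short.
Processing the samples one at a time is exact only if $v'$ is a \emph{garbling} of $v$,
meaning that a single kernel maps $p_k$ to $q_k$ for all $k$.
Estimating $\theta$ and then sampling independently from the estimate leaves a constant error
when $m$ is proportional to $n$, because the estimation noise is added to the sampling noise.

\subsection{The Converter}

Let $\tau$ be a rough estimate of $\theta$, and let $d:=\dim H-\dim H_0$.
Choose $h_1,\dots,h_d\in H$ orthonormal for $J^v_\tau$, and define the score vectors
\begin{align}
\phi:=(p_{h_k}/p_\tau)_{k\le d},\qquad \xi:=(q_{h_k}/q_\tau)_{k\le d}.
\label{eq:scores}
\end{align}
Suppose that $q_h=0$ for all $h\in H_0$, as will follow from our assumptions.
If $g\in\R^d$ is the coordinate vector of $\theta-\tau$ modulo $H_0$, then
\begin{align}
p_\theta=(1+g\cdot\phi)\,p_\tau,\qquad q_\theta=(1+g\cdot\xi)\,q_\tau,\qquad
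\textstyle\int\phi\,p_\theta=g .
\label{eq:linear}
\end{align}
The target density of the outputs $w_1,\dots,w_m$ relative to $q_\tau^{\otimes m}$ is thus
$\prod_j(1+g\cdot\xi(w_j))$, a polynomial in $g$.
It has an exactly unbiased estimator from a Poisson number of inputs $u_1,\dots,u_N$.
With $\lambda:=\E N$, $b_i:=\phi(u_i)/\sqrt n$, and $a_j:=\sqrt n\,\xi(w_j)/\lambda$, this estimator is
\begin{align}
M(a,b):=\Big[\prod_j(1+a_j\cdot\nabla)\prod_i(1+b_i\cdot z)\Big]_{z=0}.
\label{eq:M}
\end{align}
If $M$ were always nonnegative, sampling from it would give an exact conversion.
The main step of our analysis shows that, below the SMI threshold,
$M$ is positive outside an exponentially rare event.
Correcting a signed kernel to obtain a reduction is an idea also used by \citet{LBP24}.

\begin{algorithm}[t]
\caption{Prior-Free Sample Conversion}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $n$ samples of $v$, output size $m$, and $\varepsilon\in(0,1/2]$.
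\STATE Let $\tau$ maximize the likelihood of the first $n_1=\lceil\varepsilon n/8\rceil$ samples
over the closed simplex. Form $\phi$ and $\xi$ by Eq.~\eqref{eq:scores}.
\STATE Set $\lambda=(1-\varepsilon/4)n$. Draw $N\sim\mathrm{Poisson}(\lambda)$ and
take $N$ unused samples $u_1,\dots,u_N$.
\STATE Set $G(z)\leftarrow\prod_{i\le N}(1+\phi(u_i)\cdot z/\sqrt n)$ and $a(w):=\sqrt n\,\xi(w)/\lambda$.
\FOR{$j=1,\dots,m$}
\STATE Draw $w_j$ from $\big(1+a(w)\cdot\nabla G(0)/G(0)\big)\,q_\tau(w)$
if this is a probability density, and from $q_\tau$ otherwise.
\STATE Update $G\leftarrow G+a(w_j)\cdot\nabla G$.
\ENDFOR
\RETURN $w_1,\dots,w_m$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} samples from $M$ one output at a time.
It returns an arbitrary output if the scores are undefined or the samples run out.
For $K=2$, the polynomial $G$ is univariate, and maintaining it takes
$O(n(n+m))$ arithmetic operations in total.

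\subsection{Convergence Analysis}

Below, $c$ and $C$ denote positive universal constants, and $\preceq$ is the order of quadratic forms.
Our main result is the following (see Appendix~\ref{app:main} for its proof).

\begin{theorem}\label{thm:main}
Let $v$ be informative, let $v'$ be arbitrary, and let $T$ be Algorithm~\ref{alg}
with $\varepsilon\in(0,1/2]$. For every $\theta\in\mathcal S$ such that
\begin{align}
mJ^{v'}_\theta\preceq(1-\varepsilon)\,nJ^v_\theta
\qquad\text{and}\qquad n\sigma_\theta(v)\ge CK^6/\varepsilon^7,
\label{eq:cond}
\end{align}
we have
\[
\TV(Tp_\theta^{\otimes n},q_\theta^{\otimes m})\le\exp\big(-c\,\varepsilon^6\,n\sigma_\theta(v)\big).
\]
If the algorithm uses $(1-\varepsilon)\xi$ in place of $\xi$, the first condition can be weakened to
$mJ^{v'}_\theta\preceq nJ^v_\theta$, at the price of adding $C\sqrt{\varepsilon K}$ to the bound.
\end{theorem}

For $K=2$, the first condition reads $m\,\SMI_\theta(v')\le(1-\varepsilon)n\,\SMI_\theta(v)$.
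The same converter works at every prior that satisfies Eq.~\eqref{eq:cond}.
The dimensions of $v$ and $v'$ play no role, their likelihood ratios may be unbounded,
and $m$ may be much larger than $n$.

The next theorem shows in what sense this is sharp (see Appendix~\ref{app:sharp} for its proof).

\begin{theorem}\label{thm:sharp}
Fix $v$, $v'$, and a compact convex set $\Theta\subset\mathcal S$ with nonempty interior in $\mathcal S$. Let
\[
R^*:=\sup\{R\ge0:\ RJ^{v'}_\theta\preceq J^v_\theta\ \text{for all }\theta\in\Theta\}.
\]
\begin{enumerate}
\item[(i)] For $R>0$, we have $\Delta_{n,\lfloor Rn\rfloor}(\Theta)\to0$ if and only if $R\le R^*$.
The convergence is exponential if $R<R^*$.
\item[(ii)] If $K=2$ and $v'$ is not a garbling of $v$, then $\Delta_{n,n}(\Theta)\ge e^{-Ln}$
for all $n\ge1$, where $L<\infty$ depends on $v$, $v'$, and $\Theta$.
\item[(iii)] In the setting of (ii), modify both representations so that they output a blank symbol
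with probability $1-1/n$, independently of the input.
This divides both SMIs by $n$, and the modified pair has $\liminf_n\Delta_{n,n}(\Theta)>0$.
\end{enumerate}
\end{theorem}

For two classes and informative $v'$, the exchange rate is therefore
\[
R^*=\min_{\theta\in\Theta}\frac{\SMI_\theta(v)}{\SMI_\theta(v')}.
\]
Section~\ref{sec:ill} gives a pair with $R^*>1$ for which $v'$ is not a garbling of $v$.
For such a pair, $\Delta_{n,n}(\Theta)$ decays exponentially and no faster.
Part~(iii) then shows that the bound must involve $n\,\SMI$ and not just $n$.

Following \citet{KM77}, $v$ is \emph{less noisy} than $v'$ if $v(x)$ has at least as much
Shannon information as $v'(x)$ about every variable $Z$ such that $Z\to y\to x$ is a Markov chain,
for every joint law of $(Z,y)$.
This order is strictly weaker than garbling.
Nevertheless, it is also an order of simulation, once whole samples are processed together
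(the corollaries are proved in Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:ln}
Let $v$ and $v'$ take finitely many values.
Then $v$ is less noisy than $v'$ if and only if $\Delta_{n,n}(\Theta)\to0$
for every compact $\Theta\subset\mathcal S$.
\end{corollary}

\section{PU Representation Learning}
\label{sec:purl}

In this section, we take $K=2$ and return to PU data.

The label is itself a representation, with $2\,\SMI_\theta=1$.
Comparing $v$ with it gives the value of SMI a direct meaning.

\begin{corollary}\label{cor:labels}
Let $\Theta\subset[\rho,1-\rho]$ with $\rho>0$, and suppose that
$s_-\le2\,\SMI_\theta(v)\le s_+$ on $\Theta$.
Let $\varepsilon\in(0,1/2]$ and $n\rho s_-\ge C/\varepsilon^7$.
Then $n$ samples of $v$ can be converted into $\lfloor(1-\varepsilon)s_-n\rfloor$ i.i.d.\ labels,
and $\lceil s_+n/(1-\varepsilon)\rceil$ i.i.d.\ labels can be converted into $n$ samples of $v$.
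Both errors are at most $\exp(-c\varepsilon^6n\rho s_-)$ on $\Theta$.
\end{corollary}

The labels produced here form a sample from the population;
they are not predictions for individual inputs.
The second conversion also limits every PU class-prior estimator that sees
$n$ unlabeled samples through $v$.
However many positive samples it uses, its performance on $\Theta$ can be reproduced,
up to the stated error, from $\lceil s_+n/(1-\varepsilon)\rceil$ labels.

Now let $P$ and $U\ne P$ be the positive and unlabeled training distributions,
and let $\tp\in(0,1)$ be the unknown training prior.
The input distribution under a new prior $\theta$ is
\[
U+t(P-U),\qquad t=\frac{\theta-\tp}{1-\tp}.
\]
Algorithm~\ref{alg} can be run in the coordinate $t$.
In Step~1 we maximize over $\{t\le1:U+t(P-U)\ge0\}$, which the proof of Theorem~\ref{thm:main} allows.
The converter then depends only on $P$, $U$, and the two maps.
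By Eq.~\eqref{eq:smi}, so does the ratio of their SMIs at $\tp$.
Thus neither the selection nor the conversion in the following result needs $\tp$.

\begin{corollary}\label{cor:purl}
Let $\mathcal V$ be any family of representations, and suppose that
\[
\SMI_{\tp}(\widehat v)\ge\omega\sup_{v'\in\mathcal V}\SMI_{\tp}(v')>0 .
\]
Let $\kappa(\theta)\ge1$ be the larger of the odds ratio
$\frac{\theta(1-\tp)}{\tp(1-\theta)}$ and its reciprocal.
For every $v'\in\mathcal V$, Algorithm~\ref{alg} converts $n$ samples of $\widehat v$
into $m$ samples of $v'$ with error at most $\exp(-c\varepsilon^6n\sigma_\theta(\widehat v))$,
at every $\theta\in(0,1)$ such that
\[
m\le(1-\varepsilon)\,\omega n/\kappa(\theta)\qquad\text{and}\qquad
n\sigma_\theta(\widehat v)\ge C/\varepsilon^7 .
\]
Conversely, if $\SMI_{\tp}(v')>\SMI_{\tp}(\widehat v)$, then conversion from $\widehat v$ to $v'$ has
$\liminf_n\Delta_{n,n}(\Theta)>0$ on every neighborhood $\Theta$ of $\tp$.
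\end{corollary}

For an exact maximizer, $\omega=1$, and $\kappa(\theta)\to1$ as $\theta\to\tp$.
Near the training prior, the maximizer can therefore replace any competitor,
in any downstream procedure with bounded loss, at nearly the same sample size.
A representation with smaller SMI cannot do so.

\section{Illustration}
\label{sec:ill}

In this section, we compare two representations in closed form.

Let $v_{\mathrm a}$ reveal the label with probability $s$ and abstain otherwise.
Let $v_{\mathrm f}$ report the label flipped with probability $1/4$. Eq.~\eqref{eq:smi} gives
\[
2\,\SMI_\theta(v_{\mathrm a})=s,\qquad
2\,\SMI_\theta(v_{\mathrm f})=\frac{\theta(1-\theta)}{3/4+\theta(1-\theta)}\le\frac14 .
\]

\paragraph{Accuracy gives the wrong order:}
Take $s=0.4$. At $\theta=1/2$, the best accuracy is $0.70$ with $v_{\mathrm a}$ and $0.75$ with $v_{\mathrm f}$.
In particular, $v_{\mathrm f}$ is not a garbling of $v_{\mathrm a}$.
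Yet on every compact interval in $(0,1)$, samples of $v_{\mathrm a}$ can be converted into
samples of $v_{\mathrm f}$ at any rate below $1.6$, with exponentially small error.

\paragraph{Shannon information gives the wrong order:}
Take $s=0.2$. At $\theta=1/2$, the Shannon information about the label is $0.2$ bits for $v_{\mathrm a}$
and about $0.189$ bits for $v_{\mathrm f}$.
Yet samples of $v_{\mathrm f}$ can be converted into samples of $v_{\mathrm a}$ at any rate below $1.25$,
on a small enough interval around $1/2$.

\section{Conclusions}

We showed that, under class-prior change with known class-conditional distributions,
the ratio of SMIs is the optimal rate at which one representation simulates another.
Every smaller rate is attained by an explicit prior-free converter with exponentially small error.
Thus the criterion that can be maximized from PU data is also the one that orders
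representations for inference about priors near the training prior.
We did not optimize the powers of $K$ and $\varepsilon$.
Our bound gives no guarantee when $n\sigma_\theta(v)$ is small,
which includes priors very close to the boundary.

\begin{thebibliography}{99}
\small
\bibitem[Axelrod et~al.(2020)]{AGSV20}
B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant.
Sample amplification: Increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem[Bargmann(1961)]{Bar61}
V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform.
\emph{Comm. Pure Appl. Math.}, 14, 1961.
\bibitem[Blackwell(1953)]{Bla53}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.
\bibitem[Blanchard et~al.(2010)]{BLS10}
G.~Blanchard, G.~Lee, and C.~Scott. Semi-supervised novelty detection. \emph{JMLR}, 11, 2010.
\bibitem[Carter(2002)]{Car02}
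A.~V. Carter. Deficiency distance between multinomial and multivariate normal experiments.
\emph{Ann. Statist.}, 30, 2002.
\bibitem[Farooq et~al.(2024)]{FFHT24}
M.~U. Farooq, T.~Fritz, E.~Haapasalo, and M.~Tomamichel.
Matrix majorization in large samples. \emph{IEEE Trans. Inform. Theory}, 70, 2024.
\bibitem[Han and Niles-Weed(2024)]{HN24}
Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem[Hill(1963)]{Hil63}
B.~M. Hill. Information for estimating the proportions in mixtures of exponential and normal distributions.
\emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Jain et~al.(2016)]{JWR16}
S.~Jain, M.~White, and P.~Radivojac.
Estimating the class prior and posterior from noisy positives and unlabeled data. \emph{NIPS}, 2016.
\bibitem[K\"orner and Marton(1977)]{KM77}
J.~K\"orner and K.~Marton. Comparison of two noisy channels.
In \emph{Topics in Information Theory}. North-Holland, 1977.
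\bibitem[Le~Cam(1986)]{LeC86}
L.~Le~Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem[Lou et~al.(2024)]{LBP24}
M.~Lou, G.~Bresler, and A.~Pananjady.
Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
\bibitem[Makur and Polyanskiy(2018)]{MP18}
A.~Makur and Y.~Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel.
\emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[Mammen(1986)]{Mam86}
E.~Mammen. The statistical information contained in additional observations. \emph{Ann. Statist.}, 14, 1986.
\bibitem[Mu et~al.(2021)]{MPST21}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz.
From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 89, 2021.
\bibitem[Ramaswamy et~al.(2016)]{RST16}
H.~Ramaswamy, C.~Scott, and A.~Tewari.
Mixture proportion estimation via kernel embeddings of distributions. \emph{ICML}, 2016.
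\bibitem[Saerens et~al.(2002)]{SLD02}
M.~Saerens, P.~Latinne, and C.~Decaestecker.
Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure.
\emph{Neural Computation}, 14, 2002.
\bibitem[Sakai et~al.(2021)]{SNS21}
T.~Sakai, G.~Niu, and M.~Sugiyama.
Information-theoretic representation learning for positive-unlabeled classification.
\emph{Neural Computation}, 33, 2021. arXiv:1710.05359.
\bibitem[Suzuki et~al.(2009)]{SSKS09}
T.~Suzuki, M.~Sugiyama, T.~Kanamori, and J.~Sese.
Mutual information estimation reveals global associations between stimuli and biological processes.
\emph{BMC Bioinformatics}, 10, 2009.
\bibitem[Tasche(2021)]{Tas21}
D.~Tasche. Minimising quantifier variance under prior probability shift. arXiv:2107.08209, 2021.
\bibitem[Torgersen(1991)]{Tor91}
E.~Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\end{thebibliography}

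\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The idea is to write $M$ as an inner product of two entire functions.
After a shift and a linear change of variables, both functions are close to the same Gaussian function,
so their inner product is positive.

Let $z\in\mathbb C^d$ have density $\pi^{-d}e^{-|z|^2}$.
The dot product is bilinear, without conjugation.
For square-integrable entire functions with real Taylor coefficients, put
\[
\langle F,G\rangle:=\E\big[F(z)\overline{G(z)}\big],\qquad \|F\|^2:=\langle F,F\rangle .
\]
This is the inner product of \citet{Bar61}.
Related complex Gaussian formulas were used for permutation mixtures by \citet{HN24}.
Monomials are orthogonal, and $\|z^\alpha\|^2=\alpha!$ for a multi-index $\alpha$. Hence
\begin{align}
M(a,b)=\Big\langle\prod_j(1+a_j\cdot z),\ \prod_i(1+b_i\cdot z)\Big\rangle,\qquad
\|G\|^2=\sum_{k\ge0}\frac{\|\nabla^kG(0)\|_{\mathrm{Fro}}^2}{k!}.
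\label{eq:fock}
\end{align}
Let $F$ and $G$ each be a polynomial times the exponential of a linear function.
For $\alpha,\beta\in\R^d$, an invertible real symmetric matrix $W$, and an orthogonal projection $\Pi$,
\begin{align}
\langle F,G\rangle&=e^{-\alpha\cdot\beta}
\big\langle F(z+\alpha)e^{-\beta\cdot z},\ G(z+\beta)e^{-\alpha\cdot z}\big\rangle,
\label{eq:shift}\\
\langle F,G\rangle&=\langle F(Wz),G(W^{-1}z)\rangle,\qquad
\langle F(\Pi z),G(z)\rangle=\langle F(\Pi z),G(\Pi z)\rangle .
\label{eq:change}
\end{align}
For $F=e^{s\cdot z}$ and $G=e^{t\cdot z}$, these follow from $\langle F,G\rangle=e^{s\cdot t}$.
Differentiating in $s$ and $t$ gives the general case.

First, we prove a deterministic criterion for positivity.

\begin{lemma}\label{lem:pos}
Let $\eta\in(0,1/2]$, $r^2:=(4/\eta)(d\log(4/\eta)+8)$, and $0<\gamma\le1/(900r^6)$.
Suppose that finitely many vectors $a_j,b_i\in\R^d$ have norms at most $\gamma$ and satisfy
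\begin{gather*}
\sum_ja_ja_j^\top\preceq(1-\eta)I,\qquad \tfrac12I\preceq\sum_ib_ib_i^\top\preceq(1-\eta)I,\\
\Big|\sum_ja_j\Big|\le\frac{\eta^2}{8\gamma},\qquad \Big|\sum_ib_i\Big|\le\frac{\eta^2}{8\gamma}.
\end{gather*}
Then $M(a,b)>0$.
\end{lemma}

\begin{proof}
\emph{Removing the linear terms.}
Let $r_0:=\eta/(4\gamma)$. If $|\alpha|\le r_0$, then $|a_j\cdot\alpha|\le\eta/4$ and
\[
\Big|\sum_j\frac{a_j}{1+a_j\cdot\alpha}\Big|
=\Big|\sum_ja_j-\sum_j\frac{a_ja_j^\top}{1+a_j\cdot\alpha}\,\alpha\Big|
\le\frac\eta2r_0+\frac{1-\eta}{1-\eta/4}r_0\le r_0 .
\]
The same holds for the $b_i$.
By Brouwer's theorem, there are $\alpha,\beta$ of norm at most $r_0$ such that
\[
\beta=\sum_ja_j',\quad\alpha=\sum_ib_i',\qquad\text{where}\quad
a_j':=\frac{a_j}{1+a_j\cdot\alpha},\quad b_i':=\frac{b_i}{1+b_i\cdot\beta}.
\]
For a finite family $e=(e_j)$ of vectors, write $f_e(z):=\prod_j(1+e_j\cdot z)\exp(-e_j\cdot z)$.
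Eqs.~\eqref{eq:fock} and \eqref{eq:shift} give
\[
M(a,b)=e^{-\alpha\cdot\beta}\prod_j(1+a_j\cdot\alpha)\prod_i(1+b_i\cdot\beta)\,
\langle f_{a'},f_{b'}\rangle .
\]
The prefactor is positive.
The new vectors have norms at most $4\gamma/3$.
The matrices $A':=\sum_ja_j'a_j'^\top$ and $B':=\sum_ib_i'b_i'^\top$ satisfy
$A',B'\preceq(1-\eta/2)I$ and $B'\succeq I/4$.

\emph{Matching the quadratic terms.}
By Eq.~\eqref{eq:change}, none of the following replacements changes the inner product.
First put $a_j'':=B'^{1/2}a_j'$ and $b_i'':=B'^{-1/2}b_i'$.
These vectors have norms at most $3\gamma$, and
\[
\sum_ib_i''b_i''^\top=I,\qquad A:=\sum_ja_j''a_j''^\top\preceq(1-\eta/2)^2I .
\]
If $A=0$, the inner product equals $1$.
Otherwise, project the $b_i''$ onto the range of $A$ and work in that subspace,
where $A$ is invertible. Finally, put
$\widetilde a_j:=A^{-1/4}a_j''$ and $\widetilde b_i:=A^{1/4}b_i''$. Then
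\[
\sum_j\widetilde a_j\widetilde a_j^\top=\sum_i\widetilde b_i\widetilde b_i^\top
=\Lambda:=A^{1/2}\preceq(1-\eta/2)I .
\]
Since $a_j''a_j''^\top\preceq A$, we have
$|\widetilde a_j|^2\le|a_j''|\,|A^{-1/2}a_j''|\le3\gamma$.
Thus all the vectors $\widetilde a_j,\widetilde b_i$ have norms at most $3\sqrt\gamma$.

\emph{Comparison with a Gaussian function.}
Let $f_0(z):=\exp(-z\cdot\Lambda z/2)$, and let $f$ be $f_{\widetilde a}$ or $f_{\widetilde b}$.
For complex $\zeta$ with $|\zeta|\le1/2$, we have $|\log(1+\zeta)-\zeta+\zeta^2/2|\le|\zeta|^3$.
Hence on $|z|\le r$ we have $f=f_0e^{E}$ with $|E|\le3\sqrt\gamma\,r^3\le1/10$,
and so $|f-f_0|\le0.11|f_0|$ there.
For all complex $\zeta$, we have $|(1+\zeta)e^{-\zeta}|^2\le e^{|\zeta|^2}$.
Therefore $|f|^2$ and $|f_0|^2$ are both at most $e^{(1-\eta/2)|z|^2}$ everywhere, which gives
\[
\E\big[|f-f_0|^2;\ |z|>r\big]\le4e^{-\eta r^2/4}(4/\eta)^d=4e^{-8}.
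\]
As $\|f_0\|\ge|f_0(0)|=1$, it follows that $\|f-f_0\|\le0.12\|f_0\|$.
By the Cauchy--Schwarz inequality,
\[
\langle f_{\widetilde a},f_{\widetilde b}\rangle\ge(1-2\cdot0.12-0.12^2)\|f_0\|^2>0 .
\qedhere
\]
\end{proof}

We also use a standard form of Bernstein's inequality.

\begin{lemma}\label{lem:conc}
Let $e_1,e_2,\dots$ be i.i.d.\ in $\R^d$ with $|e_1|\le\gamma$.
Let $N$ be a constant or an independent Poisson variable, with $\E N\cdot\E e_1e_1^\top\preceq I$.
For $t\in(0,1]$, each of the events
\[
\Big|\sum_{i\le N}e_i-\E\sum_{i\le N}e_i\Big|\ge\frac t\gamma,\qquad
\Big\|\sum_{i\le N}e_ie_i^\top-\E\sum_{i\le N}e_ie_i^\top\Big\|_{\mathrm{op}}\ge t
\]
has probability at most $2\cdot9^d\exp(-ct^2/\gamma^2)$.
If $N$ is constant and $\E e_1=0$, the first bound also holds for the maximum over partial sums.
\end{lemma}

\begin{proof}
Fix a unit vector $o$.
The terms $o\cdot e_i$ are bounded by $\gamma$ and have total second moment at most $1$.
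The terms $(o\cdot e_i)^2$ are bounded by $\gamma^2$ and have total second moment at most $\gamma^2$.
For either kind of $N$, a centered sum of copies of a bounded variable $X$ has
log-moment generating function at most $\E N\cdot\E[e^{sX}-1-sX]$.
This gives Bernstein's bound for fixed $o$, and Doob's inequality gives its maximal form.
Take a union bound over a $1/4$-net of the sphere of size at most $9^d$.
\end{proof}

Finally, we prove Theorem~\ref{thm:main}.

\begin{proof}
Fix $\theta$ satisfying Eq.~\eqref{eq:cond}, and put
\[
\sigma:=\sigma_\theta(v),\qquad\eta:=\varepsilon/8,\qquad
\gamma:=2/\sqrt{n\sigma},\qquad\delta:=c_0\varepsilon^{5/2}.
\]
Here $c_0$ is a small universal constant, chosen in Step~5; in particular $\delta\le\eta^2/32$.
In Lemma~\ref{lem:pos}, $r^{12}=O(K^6\varepsilon^{-6}\log^6(1/\varepsilon))=O(K^6/\varepsilon^7)$.
Thus, for large $C$, Eq.~\eqref{eq:cond} gives $\gamma\le1/(900r^6)$ and $\gamma^2\le\eta^2/16$.
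The samples run out with probability at most $e^{-c\varepsilon^2n}$.
We add this to the error and analyze the algorithm with an unlimited supply.

\emph{Step 1: bounded scores.}
Eq.~\eqref{eq:cond} implies $q_h=0$ for $h\in H_0$.
So we may replace any $h\in H$ by its component orthogonal to $H_0$ for the form $\sum_kh_k^2/\theta_k$,
without changing $p_h$ or $q_h$.
Both $p_h/p_\theta$ and $q_h/q_\theta$ are weighted averages of the numbers $h_k/\theta_k$, and
\[
\max_k\frac{h_k^2}{\theta_k^2}\le\frac1{\min_k\theta_k}\sum_k\frac{h_k^2}{\theta_k}\le\frac{J^v_\theta(h)}\sigma .
\]
Consequently, for all $h\in H$,
\begin{align}
|p_h/p_\theta|^2\le J^v_\theta(h)/\sigma,\qquad |q_h/q_\theta|^2\le J^v_\theta(h)/\sigma .
\label{eq:bounded}
\end{align}

\emph{Step 2: the rough estimate.}
Let $\phi_\theta$ be the score vector of Eq.~\eqref{eq:scores} formed at $\theta$.
Under $p_\theta$, it has mean zero, identity covariance, and norm at most $\sigma^{-1/2}$.
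Let $S$ and $\Sigma$ be its empirical mean and second-moment matrix on the first $n_1$ samples.
By Lemma~\ref{lem:conc}, the event
\[
\mathcal E:=\{|S|\le\delta\sqrt\sigma/16,\ \ \Sigma\succeq I/2\}
\]
fails with probability at most $4\cdot9^d\exp(-c\delta^2n_1\sigma)$.

Let $\ell:=J^v_\theta(\tau-\theta)^{1/2}$.
About $\tau$ we use only that $p_\tau,q_\tau$ are probability densities
and that its likelihood is at least that of $\theta$.
Since $\log(1+t)\le t-t^2/(2(1+|t|))$ for $t>-1$, on $\mathcal E$ we have
\[
0\le\ell|S|-\frac{\ell^2}{4(1+\ell/\sqrt\sigma)}.
\]
This gives $\ell\le8|S|\le\delta\sqrt\sigma/2$.
By Eq.~\eqref{eq:bounded}, both $p_\tau/p_\theta$ and $q_\tau/q_\theta$ then lie in $[1-\delta/2,1+\delta/2]$.
Thus the scores at $\tau$ are well defined, Eq.~\eqref{eq:linear} holds, and
\begin{gather}
|\phi|,|\xi|\le\sqrt{2/\sigma},\qquad |g|\le\sqrt2\,\ell\le\min\{12|S|,\delta\sqrt\sigma\},
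\label{eq:pilot}\\
(1-\delta)I\preceq\int\phi\phi^\top p_\theta\preceq(1+\delta)I,\qquad
m\int\xi\xi^\top q_\tau\preceq(1-7\varepsilon/8)\,nI .
\label{eq:cov}
\end{gather}
In Steps~3--5, we condition on a pilot sample in $\mathcal E$.

\emph{Step 3: the algorithm usually follows $M$.}
Let $\mathbb P$ and $\E$ refer to the following reference law.
The number $N$ is Poisson with mean $\lambda$, the $u_i$ are i.i.d.\ from $p_\theta$,
and, independently, the $w_j$ are i.i.d.\ from $q_\tau$.
Define $a_j$, $b_i$, and $M$ as in Eq.~\eqref{eq:M}.
Eqs.~\eqref{eq:linear}, \eqref{eq:pilot}, and \eqref{eq:cov} give $|a_j|,|b_i|\le\gamma$ and
\begin{gather*}
\E a_j=0,\qquad \E\sum_ja_ja_j^\top\preceq(1-3\eta)I,\qquad
\tfrac34I\preceq\E\sum_ib_ib_i^\top\preceq(1-\tfrac32\eta)I,\\
\mu:=\E\sum_ib_i=\frac{\lambda g}{\sqrt n},\qquad |\mu|\le\delta\sqrt{n\sigma}\le\frac{\eta^2}{16\gamma}.
\end{gather*}
Let $\mathcal G$ be the event that the $b_i$ satisfy the conditions of Lemma~\ref{lem:pos} and that
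\[
\sum_{j\le m}a_ja_j^\top\preceq(1-2\eta)I,\qquad
\max_{j\le m}\Big|\sum_{l\le j}a_l\Big|\le\frac{\eta^2}{16\gamma}.
\]
By Lemma~\ref{lem:conc}, there is a universal $c_1>0$, independent of $c_0$, such that
\begin{align}
\mathbb P(\mathcal G^c)\le8\cdot9^d\exp(-c_1\varepsilon^4n\sigma).
\label{eq:bad}
\end{align}

On $\mathcal G$, Lemma~\ref{lem:pos} applies to every prefix $a_1,\dots,a_j$,
even after appending an arbitrary vector of norm at most $\gamma$.
Write $M_j:=M((a_1,\dots,a_j),b)$, so that $M_0=1$.
The candidate density for $w_{j+1}$ in the algorithm is
\[
\frac{M\big((a_1,\dots,a_j,a(w)),b\big)}{M_j}\,q_\tau(w).
\]
On $\mathcal G$ it is nonnegative, and it integrates to one because $\int\xi q_\tau=0$.
Let $Q$ be the conditional density of the algorithm's output, given its inputs,
relative to $q_\tau^{\otimes m}$.
The successive ratios telescope, so $Q=M$ on $\mathcal G$.

\emph{Step 4: unbiasedness.}
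Let $G(z):=\prod_i(1+b_i\cdot z)$.
The Poisson product formula gives $\E G(z)=e^{\mu\cdot z}$.
Averaging Eq.~\eqref{eq:M} over the inputs therefore yields
\[
\E[M\mid w]=\prod_j(1+a_j\cdot\mu)=\prod_j\frac{q_\theta(w_j)}{q_\tau(w_j)} .
\]
In particular, $\E M=1=\E Q$, and so $\E[Q;\mathcal G^c]=\E[M;\mathcal G^c]$.
The total variation distance between the output law and $q_\theta^{\otimes m}$ is thus at most
\begin{align}
\tfrac12\E|Q-M|\le\E\big[|M|;\mathcal G^c\big]\le\big(\mathbb P(\mathcal G^c)\,\E M^2\big)^{1/2}.
\label{eq:tv}
\end{align}

\emph{Step 5: the second moment.}
Expanding Eq.~\eqref{eq:M} writes $M$ as a sum over sets $\{j_1,\dots,j_k\}\subset\{1,\dots,m\}$
of the terms $\nabla^kG(0)[a_{j_1},\dots,a_{j_k}]$.
Given the inputs, these terms are orthogonal, because the $a_j$ are independent and centered.
Since $\E a_ja_j^\top\preceq I/m$, Eq.~\eqref{eq:fock} gives
\[
\E[M^2\mid N,u]\le\sum_k\binom mk m^{-k}\|\nabla^kG(0)\|_{\mathrm{Fro}}^2\le\|G\|^2 .
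\]
For fixed $z$, the Poisson product formula gives
\[
\E|G(z)|^2=\exp\big(\lambda\,\E[|1+b_1\cdot z|^2-1]\big)
\le\exp\big(2\,\mathrm{Re}(\mu\cdot z)+(1-\eta)|z|^2\big).
\]
Integrating over $z$, we obtain
\[
\E M^2\le\eta^{-d}e^{|\mu|^2/\eta}\le\eta^{-d}\exp(8c_0^2\varepsilon^4n\sigma).
\]
Choose $c_0$ so that also $8c_0^2\le c_1/2$.
Combine this bound with Eqs.~\eqref{eq:bad} and \eqref{eq:tv},
and add the two earlier failure probabilities. The total error is at most
\[
e^{-c\varepsilon^2n}+4\cdot9^de^{-c\varepsilon^6n\sigma}+3(9/\eta)^{d/2}e^{-c_1\varepsilon^4n\sigma/4}.
\]
Since $d<K$, $\sigma\le1$, and $\varepsilon^6n\sigma\ge CK^6/\varepsilon$,
the prefactors are absorbed for large $C$. This proves the first statement.

\emph{Step 6: the critical rate.}
Now assume only $mJ^{v'}_\theta\preceq nJ^v_\theta$ in place of the first condition.
Steps~1 and~2 still apply, and Eq.~\eqref{eq:cov} holds with $(1-\varepsilon)\xi$ in place of $\xi$.
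Steps~3--5 then give the same bound with the target $\widetilde q^{\otimes m}$, where
$\widetilde q:=(1+(1-\varepsilon)g\cdot\xi)q_\tau$. On $\mathcal E$,
\[
\int\frac{(\widetilde q-q_\theta)^2}{q_\theta}=\varepsilon^2J^{v'}_\theta(\tau-\theta)
\le\frac{\varepsilon^2n\ell^2}m .
\]
The Kullback--Leibler divergence is at most this quantity and is additive over products.
Pinsker's inequality gives
$\TV(\widetilde q^{\otimes m},q_\theta^{\otimes m})\le\varepsilon\sqrt n\,\ell\le8\varepsilon\sqrt n\,|S|$.
The mean of $|S|$ over the pilot sample is at most $\sqrt{d/n_1}$,
so the additional error is at most $C\sqrt{\varepsilon K}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\begin{proof}
(i) Let $0<R\le R^*$. If $v'$ is not informative, the error is zero.
Otherwise $v$ is informative too, and $\inf_\Theta\sigma_\theta(v)>0$,
because $J^v_\theta$ is continuous in $\theta$ and has a fixed kernel.
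If $R<R^*$, apply the first statement of Theorem~\ref{thm:main} with a small fixed $\varepsilon$.
If $R=R^*$, apply its second statement, and let $n\to\infty$ and then $\varepsilon\to0$.

Let $R>R^*$ and $m=\lfloor Rn\rfloor$.
By continuity, there are an interior point $\theta$ of $\Theta$ and $h\in H$ with
$RJ^{v'}_\theta(h)>J^v_\theta(h)$. Put $\theta_n:=\theta+h/\sqrt n$.
Since $p_h/p_\theta$ is bounded, Taylor expansion gives
\[
\int\sqrt{p_\theta p_{\theta_n}}=1-\frac{J^v_\theta(h)}{8n}+o(1/n).
\]
The squared Hellinger distance between $p_\theta^{\otimes n}$ and $p_{\theta_n}^{\otimes n}$
therefore tends to $2-2\exp(-J^v_\theta(h)/8)$.
Between $q_\theta^{\otimes m}$ and $q_{\theta_n}^{\otimes m}$, it tends to the larger number
$2-2\exp(-RJ^{v'}_\theta(h)/8)$.
A kernel cannot increase the Hellinger distance, and the squared Hellinger distance is at most $2\,\TV$.
By the triangle inequality, the larger of the errors at $\theta$ and $\theta_n$ stays bounded away from zero.

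(ii) Write $p_t:=tp_++(1-t)p_-$ for any scalar $t$, and similarly $q_t$.
By Blackwell's theorem for two hypotheses \citep{Bla53,Tor91},
$v'$ is a garbling of $v$ if and only if
$\|\alpha q_+-\beta q_-\|_1\le\|\alpha p_+-\beta p_-\|_1$ for all $\alpha,\beta\ge0$.
Here this fails, and by continuity it fails for some $\alpha\ne\beta$.
Thus $t:=\alpha/(\alpha-\beta)$ satisfies $\|q_t\|_1>\|p_t\|_1\ge1$.

Fix a converter $T$. Let $f$ be the sign of the signed measure $q_t^{\otimes n}-Tp_t^{\otimes n}$, and put
\[
\Psi(\theta):=\int f\,\mathrm d\big(q_\theta^{\otimes n}-Tp_\theta^{\otimes n}\big).
\]
This is a polynomial of degree at most $n$, bounded on $\Theta$ by twice the worst error of $T$.
Since kernels contract the $L^1$ norm,
\begin{align}
\Psi(t)\ge\|q_t\|_1^n-\|p_t\|_1^n\ge\|q_t\|_1-\|p_t\|_1>0 .
\label{eq:extrap}
\end{align}
Chebyshev's extremal inequality gives $|\Psi(t)|\le L_0^n\max_\Theta|\Psi|$,
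where $L_0$ depends only on $t$ and $\Theta$. This proves (ii).

(iii) For the modified representations, $\|p_\theta\|_1$ is replaced by $1+(\|p_\theta\|_1-1)/n$,
and similarly for $q$.
Given any sequence of converters, define $\Psi_n$ as above.
For complex $\theta$ we have $\|p_\theta\|_1,\|q_\theta\|_1\le1+2|\theta|$,
so $|\Psi_n(\theta)|\le2e^{2|\theta|}$.
If the errors tended to zero on $\Theta$ along a subsequence,
Vitali's theorem would give $\Psi_n(t)\to0$ along it.
However, the first inequality in Eq.~\eqref{eq:extrap} now gives
\[
\liminf_n\Psi_n(t)\ge e^{\|q_t\|_1-1}-e^{\|p_t\|_1-1}>0 .
\qedhere
\]
\end{proof}

\section{Proofs of the Corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ln}]
\citet[Theorem~1]{MP18} proved that, for finite alphabets, $v$ is less noisy than $v'$ if and only if
$\chi^2(p_{\theta'}\|p_\theta)\ge\chi^2(q_{\theta'}\|q_\theta)$
for all priors $\theta'$ and all $\theta\in\mathcal S$.
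Since $\chi^2(p_{\theta'}\|p_\theta)=J^v_\theta(\theta'-\theta)$,
this says that $J^{v'}_\theta\preceq J^v_\theta$ on $\mathcal S$.
Every compact subset of $\mathcal S$ lies in a compact convex subset with nonempty interior.
Apply Theorem~\ref{thm:sharp}(i) with $R=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:labels}]
Apply Theorem~\ref{thm:main} in each direction, using Eq.~\eqref{eq:smi}.
On $\Theta$, we have $\sigma_\theta(v)\ge\rho s_-$, while the label has $\sigma_\theta\ge\rho$.
Both effective sample sizes are therefore at least $n\rho s_-$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:purl}]
For every representation, $p_\theta/p_{\tp}$ lies between $\theta/\tp$ and $(1-\theta)/(1-\tp)$.
The larger of these two numbers is $\kappa(\theta)$ times the smaller. Hence
\[
J^{\widehat v}_\theta\succeq\frac{\omega}{\kappa(\theta)}J^{v'}_\theta
\qquad\text{for all }v'\in\mathcal V,
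\]
and Theorem~\ref{thm:main} applies.
For the converse, $R^*<1$ on every compact interval around $\tp$,
and the proof of Theorem~\ref{thm:sharp}(i) shows that the error stays bounded away from zero.
\end{proof}

\end{document}
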